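# Robust Submodular Groupings with Non-monotone Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing $m$ blocks $A_1,\dots,A_m\subseteq V$ so that (i) every block satisfies its own down-closed constraint and scores highly under its own monotone submodular function, and (ii) every pair of blocks is far apart, as measured by $g(A_i\triangle A_j)$ for a monotone submodular $g$. Cotter et al. (2018) asked for an algorithm that combines such worst-case objectives with non-monotone interactions. We show that, up to constant factors, the $m$-block problem is no harder than finding *one* feasible set that is good for two monotone submodular functions. The reduction is black-box, runs in randomized polynomial time with $m$ part of the input, and needs no curvature assumption. Under block-specific matroid constraints, every block attains a $1-1/e-\epsilon$ fraction of its quality target, which is optimal, while every pair attains an $\Omega(\epsilon)$ fraction of the optimal minimum distance. Constant factors also follow for intersections of matroids and, with modular scores, for knapsack. The main tool is a stability theorem for set families that are approximately closed under unions. We also show that if the number of blocks sharing each element is capped, then no approximation is possible unless P = NP.

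## 1. Introduction

Submodular functions (Fujishige, 2005) are a standard model of the information held by a set of features, sentences or training examples. Often one needs several informative sets that differ from one another. Cotter et al. (2018) formalized this as a *grouping* problem, whose objective has both within-block and cross-block terms.

Let $V$ be a ground set of size $n$. We call $h:2^V\to\mathbb R_+$ a *polymatroid function* if it is normalized, monotone non-decreasing and submodular. A non-empty family $\mathcal F\subseteq 2^V$ is *down-closed* if it contains all subsets of its members. Every polymatroid function $g$ is subadditive, so
$$d(A,B)\triangleq g(A\triangle B)$$
obeys the triangle inequality. This is a *submodular Hamming* pseudometric (Gillenwater et al., 2015).

To see why $g$ matters, suppose that a data set records one temperature in fifty different units. Two feature sets that differ only in their choice of units can have a large Hamming distance. If $g$ is entropy, their distance is at most the entropy of one feature. Such a $g$ is fully curved, so curvature-based guarantees say nothing about it.

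Section 1.1 states the problem and our results, and Section 1.2 gives applications. Section 2 reviews earlier work. Section 3 describes how we access the constraints, and Section 4 develops the structure of the cross-block term. Section 5 gives the algorithm and its guarantee (Theorem 1). Section 6 applies it to specific constraints and shows its limits. The longer proofs are in Appendix A.

### 1.1. Contributions and Objectives

There are $m\ge2$ blocks. Block $i$ has a down-closed family $\mathcal F_i$, a polymatroid function $f_i$, and a quality target $Q_i\ge0$. Given a distance target $D>0$, we seek $A_i\in\mathcal F_i$ with
$$f_i(A_i)\ge Q_i\ \ \text{for all } i,\qquad g(A_i\triangle A_j)\ge D\ \ \text{for all } i\ne j.\tag{1}$$
As in the covering experiment of Cotter et al. (2018), blocks may overlap freely and are not forced to exhaust $V$. Functions are given by value oracles, with rational values of polynomial length.

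Both requirements in Eq. (1) are robust, and the second is non-monotone. Cotter et al. could treat either feature separately, and posed their combination as an open problem.

Our **first contribution**, and the main one, is a reduction from Eq. (1) to a monotone problem about a single block. Suppose that one can extend a given partial block so as to approximate two polymatroid functions at once, within factors $\alpha$ and $\beta$. Whenever Eq. (1) is feasible, we then find $A_i\in\mathcal F_i$ with
$$f_i(A_i)\ge(\alpha-2\epsilon)Q_i\ \ \text{for all } i,\qquad g(A_i\triangle A_j)\ge\frac{\epsilon\beta}{650}D\ \ \text{for all } i\ne j.\tag{2}$$
The number of single-block calls is polynomial in $m$ and independent of $n$. The single-block problem is itself a special case of Eq. (1), so the reduction characterizes when Eq. (1) can be approximated within constants (Corollary 1).

Our **second contribution** is the structural result behind the reduction (Lemma 4). If a family fractionally covers a set $W$, and is closed under short unions up to an error of $g$-value $\gamma$, then a *single* member covers $W$ up to an error of $4\gamma$.

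Our **third contribution** is to apply this to the setting of Cotter et al. For block-specific matroids we obtain the optimal quality factor $1-1/e-\epsilon$ together with a constant factor for the distance. We also obtain a constant factor for their four-term objective with all four terms present (Corollaries 2 and 3). Finally, we show that their multiplicity constraints cannot be added, since it then becomes NP-hard to decide whether any positive distance is achievable (Proposition 1).

### 1.2. Applications

**Ensembles:** Let each block be the feature set of one model. A large average distance permits many identical models, since half of the blocks may equal one set and half another. Eq. (2) rules out every near-duplicate pair, and each model may have its own budget and score.

**Alternative solutions:** A user may want $m$ substantially different summaries, assignments or purchase plans to choose from. Taking all blocks identical in Eq. (1) gives the max-min diverse solutions problem.

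## 2. Previous Work

Building on Wei et al. (2015), Cotter et al. (2018) maximize
$$\lambda_1\min_i f_i(A_i)+\frac{\lambda_2}{m}\sum_i f_i(A_i)+\lambda_3\min_{i<j}F_{i,j}+\frac{\lambda_4}{\binom m2}\sum_{i<j}F_{i,j},\tag{3}$$
where $F_{i,j}$ scores the pair $(A_i,A_j)$ and the weights are non-negative. Their robust algorithm requires monotone interactions, and its guarantee covers only a fraction of the terms inside the minimum. They treat $F_{i,j}=g(A_i\triangle A_j)$ only when $\lambda_1=\lambda_3=0$, losing a factor $1-c$ when $g$ has curvature $c$. General robust maximization does not help here, because the minimum of many monotone submodular functions is already inapproximable (Krause et al., 2008).

Most approximation algorithms for diverse solutions concern *sums* of distances. Gillenwater et al. (2015) maximize a sum of submodular Hamming distances to given sets. Gao et al. (2022), Hanaka et al. (2022) and Gálvez et al. (2025) give frameworks for the sum of Hamming distances, and Do et al. (2023) study this sum with a submodular quality function over a matroid. Gálvez et al. remark that they know of no approximation guarantee on the *minimum* distance for the diverse version of an NP-hard problem.

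For the minimum distance, exact algorithms and black-box frameworks are known whose running times are exponential in $m$ (Fomin et al., 2021; Kumabe, 2025; Ashok et al., 2026). Goswami & Srinivasan (2026) approximate a max-min diversity measure for Max-$k$-CSP when $m=O(\log^{1/4}n)$. The closest result is due to Goswami et al. (2026), who give a polynomial-time $1/6$-approximation for $m$ far-apart bases of one matroid under Hamming distance. Their method relies on basis exchange, and they leave approximately optimal bases as a future direction. Bases are not down-closed, so our result does not contain theirs. Our Lemma 2 parallels their split into the cases of logarithmic and large diameter.

As far as we know, ours is the first polynomial-time constant-factor guarantee on the minimum distance, for unbounded $m$, that allows (i) a general submodular Hamming metric, (ii) submodular quality requirements, or (iii) black-box down-closed constraints.

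## 3. Approach

Farthest-first insertion (Gonzalez, 1985) would require us to maximize the minimum of up to $m-1$ non-monotone functions. We instead explore each block separately. Either we find $m$ good sets that are pairwise far apart, or we find a short list that approximately contains any given good set. A block of the first kind can always be placed last. For the blocks of the second kind, a linear program chooses from the lists.

### 3.1. Block Constraints

Let $\alpha,\beta\in(0,1]$. An *$(\alpha,\beta)$-callback* for $\mathcal F$ is a procedure $\text{Callback}(X,\varphi,a,\psi,b)$ whose inputs are a set $X$, polymatroid functions $\varphi,\psi$, and targets $a,b\ge0$. It either fails, or returns a set $S$ with
$$X\subseteq S\in\mathcal F,\qquad\varphi(S)\ge\alpha a,\qquad\psi(S)\ge\beta b.$$
A *witness* is a set $O$ with $X\subseteq O\in\mathcal F$, $\varphi(O)\ge a$ and $\psi(O)\ge b$. If a witness exists, the callback must fail with probability at most $1/2$. Section 6.1 gives examples.

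### 3.2. Capped Functions

For $x\in\mathbb R^V$, write $x(S)=\sum_{v\in S}x_v$. For a polymatroid function $h$, let $P(h)=\{x\in\mathbb R_+^V: x(S)\le h(S)\ \forall S\}$. We use two classical facts (Edmonds, 1970; Fujishige, 2005).

First, if $0\le t\le h(S)$, then some $x\in P(h)$ is supported on $S$ and has $x(S)=t$.

Second, for any vector of *caps* $c\in\mathbb R_+^V$,
$$h^c(S)\triangleq\min_{Z\subseteq S}\big[h(S\setminus Z)+c(Z)\big]=\max\{x(S):x\in P(h),\ x\le c\}\tag{4}$$
is a polymatroid function. Its value, and a minimizing $Z$, can be found in polynomial time by submodular minimization. If $h$ is modular, then so is $h^c$. Eq. (4) implies
$$h(S\setminus Z)\ge h^c(S)-c(Z)\qquad\text{for all }S,Z\subseteq V.\tag{5}$$

Random caps will hide from the callback the sets that we already know. Fix an integer $L\ge1$. *Random caps of scale $\eta$* are $c_v=\eta\Gamma_v/(5L)$, where the $\Gamma_v$ are independent and $\Pr[\Gamma_v=j]=2^{-j}$ for $j\ge1$. We say that $c$ *isolates* $x$ from a family $\mathcal Z$ if $c\ge x$ and $(c-x)(Z)\le\eta$ for all $Z\in\mathcal Z$.

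**Lemma 1.** *Let $\eta>0$ and $x\in\mathbb R_+^V$, and let $\mathcal Z$ consist of at most $2^{L-1}$ sets of size at most $L$. Random caps of scale $\eta$ isolate $x$ from $\mathcal Z$ with probability at least $2^{-1-5Lx(V)/\eta}$.*

*Proof.* In Appendix A.1. □

The bound does not depend on the size of the support of $x$. The proof uses the memorylessness of exponential perturbations, a device familiar from Kalai & Vempala (2005).

## 4. Cross-block Interaction

Fix $\epsilon\in(0,1]$ and a distance scale $\delta>0$, and from now on let
$$L=\lceil(32/\epsilon)\ln(8m)\rceil.$$
A *core* of $S$ is a set $Z\subseteq S$ with $|Z|\le L$ and $g(S\setminus Z)\le\delta$. The next lemma shows that we can either find a core of $S$, or find a random code of good subsets inside $S$.

**Lemma 2.** *Let $f$ be a polymatroid function, let $S\subseteq V$, and let $u_v=\delta/L$ for all $v$.*

1. *If $g^u(S)\le\delta$, then any minimizer $Z$ in Eq. (4) is a core of $S$.*
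2. *If $g^u(S)>\delta$, draw $4m$ independent subsets of $S$, each by deleting every element independently with probability $\epsilon/2$. With probability at least $1/2$, their pairwise distances are all at least $\epsilon\delta/4$, and at least $m$ of them have $f$-value at least $(1-\epsilon)f(S)$.*

*Proof.* In Appendix A.2. □

### 4.1. Approximately Union-closed Families

Cores are small enough that we can guess how a target set meets any constant number of them. We will use this to build a family of cores that, inside the target, is closed under short unions up to an error of $O(\delta)$. Covering the whole target may take many rounds of unions, however, and each round adds a new error. We must show that these errors do not accumulate.

The first step shows that a random error set is unconcentrated once we condition on one cheap set $J$. Write $g_J(S)=g(S\cup J)-g(J)$, which is again a polymatroid function. The choice of $J$ is in the spirit of the principal partition (Fujishige, 2005).

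**Lemma 3.** *Let $E$ be a random set with $\mathbb E\,g(E)\le\gamma$. There is a set $J$ such that $g(J)+4\,\mathbb E\,g_J(E)\le4\gamma$, and*
$$\mathbb E\,g_J(E\cap T)\le\tfrac14\,g_J(T)\qquad\text{for every }T\subseteq V.$$

*Proof.* In Appendix A.3. □

**Lemma 4.** *Let $\mathcal Z\subseteq2^V$ be non-empty, let $W\subseteq V$, and let $q\ge1$ be an integer. Suppose that:*

1. *for all $Z_1,\dots,Z_{q+2}\in\mathcal Z$, not necessarily distinct, some $Z\in\mathcal Z$ has $g\big((W\cap\bigcup_jZ_j)\setminus Z\big)\le\gamma$; and*
2. *some distribution $\nu$ on $\mathcal Z$ has $\Pr_{Z\sim\nu}[v\in Z]\ge1/q$ for every $v\in W$.*

*Then some $Z\in\mathcal Z$ has $g(W\setminus Z)\le4\gamma$.*

*Proof.* In Appendix A.4. □

## 5. Algorithms and Optimization

Algorithm 1 explores one block $(\mathcal F,f,Q)$. It keeps a collection $\mathcal S$ of far-apart good sets, and a family $\mathcal Z$ holding their cores. We say that $Z$ *absorbs* $S$ if $g(S\setminus Z)\le2\delta$. The parameters are
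$$q=\lceil2/\beta\rceil,\qquad\tau=6\delta/\beta,\qquad p=m^{-(q+2)}\,2^{-4-L(q+3+5/\epsilon+30/\beta)}.$$

---

**Algorithm 1.** $\text{Explore}(\mathcal F,f,Q,\delta)$

Initialize $\mathcal S=\emptyset$, $\mathcal Z=\{\emptyset\}$ and $\mathcal C=\emptyset$. Repeat for $m\lceil p^{-1}\ln(8m^2)\rceil$ rounds:

1. Draw $q+2$ members of $\mathcal Z$ uniformly with replacement, and let $X$ be a uniformly random subset of their union. Draw $b$ uniformly from $\{0,\tau\}$.
2. Draw independent random caps $c$ of scale $\epsilon Q$ and $c'$ of scale $\delta$.
3. Let $S=\text{Callback}(X,f^c,Q,g^{c'},b)$. If the call fails, end the round.
4. If some member of $\mathcal Z$ absorbs $S$, let $Z$ be the first one, and let $R$ be a uniformly random subset of $Z$. Add $S\setminus R$ to $\mathcal C$ if $f(S\setminus R)\ge(\alpha-\epsilon)Q$. In either event, end the round.
5. If $g^u(S)\le\delta$, add $S$ to $\mathcal S$ and a core of $S$ to $\mathcal Z$. If now $|\mathcal S|=m$, return $\mathcal S$ as a *code*.
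6. If $g^u(S)>\delta$, sample as in part 2 of Lemma 2. If the event described there occurs, return $m$ samples of value at least $(1-\epsilon)f(S)$ as a *code*.

After the last round, return $\mathcal C$ as a *list*.

---

**Lemma 5.** *Every set returned by Algorithm 1 lies in $\mathcal F$ and has $f$-value at least $(\alpha-\epsilon)Q$. The $m$ sets of a code have pairwise distances at least $\epsilon\delta/4$.*

*Moreover, fix any $A^*\in\mathcal F$ with $f(A^*)\ge Q$. With probability at least $1-1/(8m)$, the algorithm returns either a code, or a list containing a set within distance $16\delta/\beta$ of $A^*$.*

*Proof.* In Appendix A.5. □

The idea is that a round has a good chance of finding a new core unless both hypotheses of Lemma 4 hold on almost all of $A^*$. Once they hold, one known core nearly contains $A^*$, and we can guess the part of $A^*$ that lies inside it.

It remains to choose from the lists. For this we adapt the clustering step of Bansal & Sviridenko (2006) for the Santa Claus problem, and combine it with ball constraints of the kind used by Addanki et al. (2022).

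**Lemma 6.** *Let $r>0$, and let explicit lists $\mathcal C_i\subseteq2^V$ be given for $i\in I\subseteq[m]$. Suppose that there exist $C_i^*\in\mathcal C_i$ with pairwise distances at least $390r/\epsilon$. Then in expected polynomial time we can find $C_i\in\mathcal C_i$ and $A_i\subseteq C_i$ such that $f_i(A_i)\ge(1-\epsilon)f_i(C_i)$ for all $i$, and $d(A_i,A_j)\ge r$ for all $i\ne j$.*

*Proof.* In Appendix A.6. □

**Theorem 1.** *Suppose that every $\mathcal F_i$ has an $(\alpha,\beta)$-callback and that Eq. (1) is feasible. For any $\epsilon\in(0,1]$, there is a randomized algorithm that, with probability at least $7/8$, returns $A_i\in\mathcal F_i$ satisfying Eq. (2). It makes $m^{O(1/\epsilon^2+1/(\epsilon\beta))}$ calls to the callbacks, and its remaining expected running time is polynomial in this number and the input size. If $g$ and the $f_i$ are modular, then the callbacks receive only modular functions.*

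*Proof.* Fix a solution $(A_i^*)$ of Eq. (1). Let $r=\epsilon\beta D/650$ and $\delta=8r/\epsilon$. Run Algorithm 1 on every block, and let $I$ be the set of blocks that return lists.

By Lemma 5 and a union bound, with probability at least $7/8$ each such list contains a set $C_i^*$ within distance $16\delta/\beta=128r/(\epsilon\beta)$ of $A_i^*$. In that case, for distinct $i,j\in I$,
$$d(C_i^*,C_j^*)\ge\frac{(650-256)\,r}{\epsilon\beta}\ge\frac{390r}{\epsilon}.$$
Lemma 6 now gives sets $A_i$, for $i\in I$, at pairwise distance at least $r$. They are feasible because $\mathcal F_i$ is down-closed, and $f_i(A_i)\ge(1-\epsilon)(\alpha-\epsilon)Q_i\ge(\alpha-2\epsilon)Q_i$.

Place the other blocks one at a time. Each has $m$ codewords at pairwise distance at least $\epsilon\delta/4=2r$. Each of the at most $m-1$ sets already placed is at distance less than $r$ from at most one codeword. Some codeword is therefore at distance at least $r$ from all of them, and we choose it.

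The bound on the number of calls follows from $L=O(\epsilon^{-1}\log m)$. The last claim holds because capping preserves modularity. □

Eq. (2) can be checked, so repetition makes the failure probability as small as desired. The best $D$ need not be known. Every positive value of $g$ lies in $[g(\{v\}),\,n\,g(\{v\})]$ for some $v$, so trying all $D=2^jg(\{v\})$ with $0\le j\le\log_2n$ loses only a factor of two.

The hypothesis of Theorem 1 is also necessary. The *contraction* of $\mathcal F$ by $X\in\mathcal F$ is $\mathcal F/X=\{Y\subseteq V\setminus X:X\cup Y\in\mathcal F\}$.

**Corollary 1.** *Consider a class of down-closed families that is closed under contraction and has polynomial-time membership tests. Over this class, all targets of a feasible Eq. (1) can be met within constant factors in randomized polynomial time if and only if the class has a polynomial-time $(\alpha,\beta)$-callback for some constants $\alpha,\beta>0$.*

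*Proof.* Given a callback, apply Theorem 1 with $\epsilon=\alpha/4$.

Conversely, consider a call $(X,\varphi,a,\psi,b)$, and fail if $X\notin\mathcal F$. Take $m=2$, $\mathcal F_1=\mathcal F/X$, and $\mathcal F_2=\{\emptyset\}$, which is the contraction by a maximal set. Let $f_1=\varphi_X$, $Q_1=\max\{0,a-\varphi(X)\}$ and $Q_2=0$. If $b>\psi(X)$, let $g=\psi_X$ and $D=b-\psi(X)$. Otherwise let $g=f_1$ and $D=Q_1$, or simply return $X$ if $Q_1=0$. A witness makes this instance feasible, and a constant-factor solution $A_1$ gives the answer $X\cup A_1$. □

## 6. Case Study

We now apply Theorem 1 to specific constraints, with emphasis on the matroid setting of Cotter et al. (2018).

### 6.1. Choice of Callback

*Matroids.* Chekuri et al. (2010) prove the following for any fixed $\epsilon'>0$ and any fixed number of monotone submodular functions with targets. If some independent set of a matroid meets all the targets, then one meeting a $1-1/e-\epsilon'$ fraction of each can be found in randomized polynomial time. Applying this to $\mathcal F/X$, $\varphi_X$ and $\psi_X$ gives a callback with $\alpha=\beta=1-1/e-\epsilon'$.

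*Several matroids per block.* A down-closed family $\mathcal F$ is *$\ell$-extendible* (Mestre, 2006) if, whenever $A\subseteq B\in\mathcal F$ and $A+v\in\mathcal F$, some $Y\subseteq B\setminus A$ with $|Y|\le\ell$ has $(B\setminus Y)+v\in\mathcal F$. Intersections of $\ell$ matroids are $\ell$-extendible. The standard analysis of the greedy algorithm (Fisher et al., 1978), applied to a version that alternates between the two objectives, gives the following.

**Lemma 7.** *Every $\ell$-extendible family with a membership oracle has a polynomial-time callback with $\alpha=\beta=1/(2\ell+1)$.*

*Proof.* In Appendix A.7. □

*Modular scores.* A fixed number of non-negative linear objectives can be approximated simultaneously within $1-\epsilon'$ whenever the exact-value version of the problem has a pseudopolynomial algorithm (Papadimitriou & Yannakakis, 2000). This holds for knapsack and, with randomization, for matchings in general graphs (Mulmuley et al., 1987). Both classes are closed under contraction. For these problems Theorem 1 gives a $1-\epsilon$ fraction of every quality target, and an $\Omega(\epsilon)$ fraction of the optimal minimum weighted Hamming distance.

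### 6.2. Covering

**Corollary 2.** *Let every $\mathcal F_i$ be a matroid, and fix $\epsilon\in(0,1/3]$. If Eq. (1) is feasible, then in randomized polynomial time we can find $A_i\in\mathcal F_i$ with $f_i(A_i)\ge(1-1/e-\epsilon)Q_i$ for all $i$, and $g(A_i\triangle A_j)\ge\epsilon D/4000$ for all $i\ne j$.*

*Proof.* Use $\epsilon/3$ both in the callback and in Theorem 1. Then $\beta\ge1/2$. □

The factor $1-1/e$ cannot be improved with polynomially many value queries, even for one block under a cardinality constraint (Nemhauser & Wolsey, 1978).

**Corollary 3.** *Let every $\mathcal F_i$ be a matroid, and let $F_{i,j}=g(A_i\triangle A_j)$. For all $\lambda_1,\dots,\lambda_4\ge0$, a randomized polynomial-time algorithm approximates the maximum of Eq. (3) within an absolute constant in expectation.*

*Proof.* We build three groupings. In the first, each block is a greedy $1/2$-approximate maximizer of $f_i$ (Fisher et al., 1978). This obtains half of the first two terms of any grouping.

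The second is given by Corollary 2 with all $Q_i=0$ and a search over $D$. It obtains a constant fraction of the largest possible third term.

For the third, let $G_i\in\mathcal F_i$ be a greedy maximizer of $g$, and set each $A_i$ to $G_i$ or $\emptyset$ by independent fair coins. For any feasible $(A_i^*)$,
$$\mathbb E\,d(A_i,A_j)\ge\tfrac14\big(g(G_i)+g(G_j)\big)\ge\tfrac18\big(g(A_i^*)+g(A_j^*)\big)\ge\tfrac18\,d(A_i^*,A_j^*).$$
All terms of Eq. (3) are non-negative, so the best of the three groupings suffices. □

### 6.3. Multiplicities, Partitioning and Packing

Cotter et al. also allow *multiplicity constraints*, under which element $v$ lies in at most $k_v$ blocks. When every $k_v=1$, as in partitioning and packing, symmetric differences are unions and the interactions are monotone. Theorem 1 does not address that case. For general multiplicities, no analogue of Theorem 1 should be expected.

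**Proposition 1.** *With multiplicity constraints, it is NP-hard to decide whether some feasible grouping has $\min_{i<j}|A_i\triangle A_j|>0$. This holds even if all $Q_i=0$ and each $\mathcal F_i$ is a uniform matroid of rank at most three on a subset of $V$.*

*Proof.* In Appendix A.8. □

### 6.4. Discussion

When blocks may overlap freely, robust non-monotone interactions cost only a constant factor beyond a single monotone problem with two objectives. The result concerns approximability. The exponent of $m$ is large, we have not optimized the constants, and we make no claim that Algorithm 1 is practical.

It remains open whether the distance factor in Corollary 2 can be made independent of $\epsilon$. It is also open whether submodular distances can be handled for families that are not down-closed, such as matroid bases.

## A. Proofs

### A.1. Proof of Lemma 1

Let $\sigma=\eta/(5L)$. We may write $\Gamma_v=\lceil\xi_v\rceil$, where the $\xi_v$ are independent and $\Pr[\xi_v>t]=2^{-t}$ for all real $t\ge0$.

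The event $\xi\ge x/\sigma$ has probability $2^{-x(V)/\sigma}$ and implies $c\ge x$. Condition on it. By memorylessness, $\xi'=\xi-x/\sigma$ has the original law of $\xi$. Since $\mathbb E\,2^{\xi'_v/2}=2$, Markov's inequality gives
$$\Pr[\xi'(Z)>4L]\le2^{|Z|}\,2^{-2L}\le2^{-L}$$
for each $Z\in\mathcal Z$. So with conditional probability at least $1/2$, every $Z\in\mathcal Z$ has
$$(c-x)(Z)\le\sigma\big(\xi'(Z)+|Z|\big)\le5\sigma L=\eta.\qquad\square$$

### A.2. Proof of Lemma 2

In part 1, we have $g(S\setminus Z)+\delta|Z|/L\le\delta$, and both terms are non-negative.

In part 2, Eq. (4) gives $x\in P(g)$ with $x\le u$ and $x(S)>\delta$. Let $S',S''$ be two of the samples. Each $v\in S$ lies in $S'\triangle S''$ independently, with probability $\epsilon(1-\epsilon/2)\ge\epsilon/2$. Thus $(L/\delta)\,x(S'\triangle S'')$ is a sum of independent $[0,1]$-valued variables with mean at least $\epsilon L/2$. By the Chernoff bound, it falls below half of its mean with probability at most $e^{-\epsilon L/16}\le(8m)^{-2}$. There are at most $8m^2$ pairs, and $d(S',S'')\ge x(S'\triangle S'')$. So all distances are at least $\epsilon\delta/4$, except with probability at most $1/8$.

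Next take $y\in P(f)$ with $y(S)=f(S)$. Then $\mathbb E f(S')\ge\mathbb E\,y(S')=(1-\epsilon/2)f(S)$. Markov's inequality for $f(S)-f(S')\ge0$ shows that $f(S')\ge(1-\epsilon)f(S)$ with probability at least $1/2$. By Hoeffding's inequality, fewer than $m$ of the $4m$ samples have this property with probability at most $e^{-m/2}\le1/e$. Finally, $1/8+1/e<1/2$. □

### A.3. Proof of Lemma 3

Let $J$ minimize $g(J)+4\,\mathbb E\,g_J(E)$. Comparing $J$ with $\emptyset$ gives the first claim. Comparing $J$ with $J\cup T$ gives
$$g_J(T)\ge4\,\mathbb E\big[g_J(E)-g_{J\cup T}(E)\big].$$
By submodularity,
$$g_J(E)-g_{J\cup T}(E)=g_J(E)+g_J(T)-g_J(E\cup T)\ge g_J(E\cap T),$$
which gives the second claim. □

### A.4. Proof of Lemma 4

**A stationary merge.** Fix a map $M:\mathcal Z^{q+2}\to\mathcal Z$ that chooses a set $Z$ as in hypothesis 1. Given a distribution $\mu$ on $\mathcal Z$, draw $Z',Z''\sim\mu$ and $Y_1,\dots,Y_q\sim\nu$, all independently, and let
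$$Y=\bigcup_jY_j,\qquad Z=M(Z',Z'',Y_1,\dots,Y_q),\qquad E=\big(W\cap(Z'\cup Z''\cup Y)\big)\setminus Z.\tag{6}$$
The law of $Z$ depends continuously on $\mu$. By Brouwer's fixed point theorem, we may choose $\mu$ so that $Z\sim\mu$. We always have $g(E)\le\gamma$. Let $J$ be the set that Lemma 3 provides for this $E$.

**Tracking the uncovered elements.** We define random triples $(Z_t,B_t,U_t)$ recursively. Let $Z_0\sim\mu$, $B_0=\emptyset$ and $U_0=W$. For $t\ge1$, take two independent copies $(Z',B',U')$ and $(Z'',B'',U'')$ of the triple at level $t-1$, and fresh independent $Y_1,\dots,Y_q\sim\nu$. Define $Y$, $Z_t$ and $E_t$ by Eq. (6), and let
$$B_t=E_t\cup(B'\cap B''),\qquad U_t=(U'\cup U'')\setminus Y.$$
By the choice of $\mu$, every $Z_t$ has law $\mu$, and every $E_t$ has the law of $E$.

We claim that
$$W\setminus Z_t\subseteq B_t\cup U_t.\tag{7}$$
This is clear for $t=0$. For $t\ge1$, take $v\in W\setminus Z_t$ with $v\notin E_t$. Then $v\notin Z'\cup Z''\cup Y$. By induction, $v$ lies in both $B'\cup U'$ and $B''\cup U''$. So either $v\in B'\cap B''$, or $v\in(U'\cup U'')\setminus Y$. This proves Eq. (7).

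**Bounding $U_t$.** For $v\in W$, hypothesis 2 gives $\Pr[v\notin Y]\le(1-1/q)^q\le1/e$. Since $Y$ is independent of $U'$ and $U''$, induction gives $\Pr[v\in U_t]\le(2/e)^t$. Hence $\mathbb E\,g(U_t)\to0$ as $t\to\infty$.

**Bounding $B_t$.** We show by induction that
$$\mathbb E\,g_J(B_t\cap T)\le\tfrac12\,g_J(T)\qquad\text{for every fixed }T.\tag{8}$$
The case $t=0$ is trivial. For $t\ge1$, the sets $B'$ and $B''$ are independent. Applying the inductive hypothesis first to $B'$, conditionally on $B''$, and then to $B''$, gives
$$\mathbb E\,g_J(B'\cap B''\cap T)\le\tfrac12\,\mathbb E\,g_J(B''\cap T)\le\tfrac14\,g_J(T).$$
Lemma 3 gives $\mathbb E\,g_J(E_t\cap T)\le\frac14g_J(T)$. Eq. (8) follows by subadditivity, which requires no independence between $E_t$ and $(B',B'')$.

Now apply Eq. (8) to $B'$ with $T=B''$. This gives
$$\mathbb E\,g_J(B_t)\le\mathbb E\,g_J(E)+\tfrac12\,\mathbb E\,g_J(B_{t-1}),$$
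so $\mathbb E\,g_J(B_t)\le2\,\mathbb E\,g_J(E)$ for all $t$. By Lemma 3,
$$\mathbb E\,g(B_t)\le g(J)+2\,\mathbb E\,g_J(E)\le4\gamma.$$
Eq. (7) now yields $\mathbb E_{Z\sim\mu}\,g(W\setminus Z)\le4\gamma+\mathbb E\,g(U_t)$ for every $t$. Letting $t\to\infty$ proves the lemma. □

### A.5. Proof of Lemma 5

**The deterministic claims.** Every set $S$ returned by the callback lies in $\mathcal F$ and has $f(S)\ge f^c(S)\ge\alpha Q$. Every output set is a subset of such an $S$, so it is feasible. The quality bound is tested in step 4, is immediate in step 5, and follows from $(1-\epsilon)\alpha\ge\alpha-\epsilon$ in step 6.

The distances of a code from step 6 are tested there. Suppose that $S$ is added to $\mathcal S$ after $S'$, whose core is $Z'$. Since $Z'$ does not absorb $S$,
$$d(S,S')\ge g(S\setminus S')\ge g(S\setminus Z')-g(S'\setminus Z')>\delta\ge\epsilon\delta/4.$$

**Successful rounds.** Call a round *successful* if it enlarges $\mathcal S$, returns a code, or adds to $\mathcal C$ a set within distance $16\delta/\beta$ of $A^*$. Rounds after termination also count as successful. We will show that, conditioned on any history, a round is successful with probability at least $p$.

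This suffices. Split the rounds into $m$ equal phases. Each phase lacks a success with probability at most $1/(8m^2)$. After $m$ successes, either a code has been returned or $\mathcal C$ contains the required set, because $m$ enlargements of $\mathcal S$ produce a code.

Fix the state at the start of a round. The family $\mathcal Z$ has at most $m\le2^{L-1}$ members, each of size at most $L$. Choose $w\in P(f)$ supported on $A^*$ with $w(A^*)=Q$, and let
$$\mathcal X=\{x\in P(g):\ x\text{ is supported on }A^*,\ x(A^*)=\tau\}.$$
We use the following lower bounds on probabilities.

- Step 1 produces any prescribed subset $X$ of a union of $q+2$ members of $\mathcal Z$, together with any prescribed $b$, with probability at least $m^{-(q+2)}2^{-(q+2)L-1}$.
- By Lemma 1, $c$ isolates $w$ from $\mathcal Z$ with probability at least $2^{-1-5L/\epsilon}$. (If $Q=0$, then $c=w=0$ and this always holds.) When it does, $f^c(A^*)\ge Q$ by Eq. (4).
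- Likewise, $c'$ isolates a prescribed $x\in\mathcal X$ with probability at least $2^{-1-30L/\beta}$. When it does, $g^{c'}(A^*)\ge\tau$.
- If $A^*$ is a witness, the callback returns a set with probability at least $1/2$.
- Step 4 draws a prescribed $R$ with probability at least $2^{-L}$. If $S$ is not absorbed by any member of $\mathcal Z$, then by Lemma 2 the round is successful with probability at least $1/2\ge2^{-L}$.

The product of these five bounds is $p$. In each case below, we require that $c$ isolates $w$ and that the callback does not fail.

*Case 1: for some $Z_1,\dots,Z_{q+2}\in\mathcal Z$, no member of $\mathcal Z$ absorbs $A^*\cap\bigcup_jZ_j$.*

Prescribe this set as $X$, and $b=0$. Then $A^*$ is a witness. The returned set contains $X$, so by monotonicity it is not absorbed either.

*Case 2: some $x\in\mathcal X$ has $x(Z)<3\delta$ for all $Z\in\mathcal Z$.*

Prescribe $X=\emptyset$ and $b=\tau$, and require that $c'$ isolates $x$. Then $A^*$ is a witness. By Eq. (5), every $Z\in\mathcal Z$ has
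$$g(S\setminus Z)\ge\beta\tau-c'(Z)>6\delta-(3\delta+\delta)=2\delta.$$
So $S$ is not absorbed.

*Case 3: neither of the above holds.*

We first show that some $Z^*\in\mathcal Z$ has
$$g(A^*\setminus Z^*)\le\tau+8\delta.\tag{9}$$
If $\mathcal X$ is empty, then $g(A^*)<\tau$ and we take $Z^*=\emptyset$. Otherwise $\mathcal X$ is a non-empty polytope, and $\max_{Z\in\mathcal Z}x(Z)\ge3\delta$ for every $x\in\mathcal X$. By the minimax theorem there is a distribution $\nu$ on $\mathcal Z$ whose marginals $y_v=\Pr_{Z\sim\nu}[v\in Z]$ satisfy
$$\sum_vx_vy_v\ge3\delta\qquad\text{for all }x\in\mathcal X.$$
Let $W=\{v\in A^*:y_v\ge\beta/2\}$. If $g(A^*\setminus W)\ge\tau$, then some $x\in\mathcal X$ is supported on $A^*\setminus W$. This $x$ has $\sum_vx_vy_v<\beta\tau/2=3\delta$, a contradiction. So $g(A^*\setminus W)<\tau$.

Lemma 4 applies to $W$ with $\gamma=2\delta$. Its first hypothesis holds because Case 1 fails and $W\subseteq A^*$. Its second holds because $\beta/2\ge1/q$. It gives $Z^*$ with $g(W\setminus Z^*)\le8\delta$, which proves Eq. (9).

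Now prescribe $X=A^*\cap Z^*$ and $b=0$, so that $A^*$ is a witness. If the returned $S$ is not absorbed, we are done. Otherwise let $Z$ be the set used in step 4, prescribe $R=Z\setminus A^*$, and let $A=S\setminus R$.

Since $w$ vanishes on $R$, we have $c(R)=(c-w)(R)\le(c-w)(Z)\le\epsilon Q$. By Eq. (5), $f(A)\ge(\alpha-\epsilon)Q$, so $A$ is added to $\mathcal C$. Moreover $A\setminus A^*\subseteq S\setminus Z$. Since $X\subseteq A$, we also have $A^*\setminus A\subseteq A^*\setminus Z^*$. Therefore
$$d(A,A^*)\le2\delta+\tau+8\delta\le16\delta/\beta.\qquad\square$$

### A.6. Proof of Lemma 6

A *candidate* is an entry of one of the lists. Equal sets in different lists count as different candidates. Let $H=\{v:g(\{v\})\ge r\}$, and call $C\cap H$ the *signature* of $C$. Sets with different signatures are at distance at least $r$.

A candidate $C$ is *rigid* if $g(C\setminus H)<195r/\epsilon$, and *flexible* otherwise. Two rigid candidates with the same signature are at distance less than $390r/\epsilon$.

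**Variants.** Let $C\in\mathcal C_i$ be flexible, and let $t=64+\lfloor1/\epsilon\rfloor\le65/\epsilon$, so that $g(C\setminus H)\ge3rt$. We build disjoint sets $Y_1,\dots,Y_t\subseteq C\setminus H$ with $2r\le g(Y_j)<3r$. Each is formed by adding unused elements until its value reaches $2r$. This is possible because every element of $C\setminus H$ has value below $r$, and the unused elements have value at least $3r$ as long as fewer than $t$ sets have been built.

By submodularity, $\sum_j[f_i(C)-f_i(C\setminus Y_j)]\le f_i(C)$. So at least 64 of the sets $C\setminus Y_j$ have $f_i$-value at least $(1-\epsilon)f_i(C)$. Fix 64 of them, and call them the *variants* of $C$. They have the signature of $C$, are at distance less than $3r$ from $C$, and are at distance at least $2r$ from each other. In particular,

$(\ast)$ any set is at distance less than $r$ from at most one variant of $C$.

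Group the variants into 32 pairs, called *options*. Options of different candidates *conflict* if a variant in one is at distance less than $r$ from a variant in the other. In that event the two candidates are at distance less than $7r$. By $(\ast)$, an option conflicts with at most two options of any one candidate.

**A linear program.** We find non-negative masses $z_C$ on the candidates such that:

1. each list has total mass one;
2. for each signature, the rigid candidates with that signature have total mass at most one;
3. for each flexible $C$, the flexible candidates at distance less than $7r$ from $C$ have total mass at most one.

Placing unit mass on each $C_i^*$ satisfies these constraints. (If the hypothesis of the lemma fails and the program is infeasible, the algorithm stops.)

**Clusters.** Form a bipartite graph between blocks and signatures. The weight of an edge is the total mass of the rigid candidates of that block with that signature. Edges of weight zero and isolated signatures are omitted. By shifting weight alternately around cycles, make the graph a forest without changing the total weight at any vertex.

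Root each tree at a block. At each signature that has children, keep the heaviest child edge and delete the other child edges. By constraint 2, each deleted edge has weight at most $1/2$. In each resulting component, every signature has degree one or two. Among its blocks, only the root can have lost an edge, and it has lost at most one.

If a component has a signature of degree one, re-root it there and assign each block its parent signature. These signatures are distinct.

Call every other component a *cluster*. A cluster with $s$ blocks has $s-1$ signatures, so its edges have total weight at most $s-1$. Its flexible candidates therefore have total mass at least $s-(s-1)-\frac12=\frac12$. If any one of its blocks is singled out, then re-rooting at that block assigns distinct parent signatures to all of its other blocks.

**Choosing options.** Each cluster independently picks one of its flexible candidates, with probability proportional to $z_C$ and hence at most $2z_C$. It then picks one of that candidate's 32 options uniformly. There is a bad event for each pair of conflicting options, in different clusters, that can both be picked.

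Fix an option. By constraint 3, the probabilities of the options that conflict with it sum to at most $2\cdot\frac2{32}=\frac18$. So the bad events involving any one cluster have total probability at most $1/8$.

We use the theorem of Moser & Tardos (2010). Suppose that events $e$, determined by independent variables, admit numbers $\theta_e\in(0,1)$ with $\Pr[e]\le\theta_e\prod_{e'}(1-\theta_{e'})$, where $e'$ ranges over the other events sharing a variable with $e$. Then resampling finds an outcome avoiding all of them, after at most $\sum_e\theta_e/(1-\theta_e)$ resamplings in expectation.

Take $\theta_e=2\Pr[e]\le1/4$. Each event involves two clusters, so the product is at least $1-2(\frac18+\frac18)=\frac12$, and the condition holds. After $O(m)$ expected resamplings, we have one option per cluster and no conflicts.

**The output.** In each cluster, single out the block that owns the chosen option. Every block that is not singled out now has its own signature, and takes as $A_i=C_i$ a rigid candidate from its list with that signature. These rigid sets are pairwise at distance at least $r$.

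For a singled-out block, at most one of the rigid sets shares the signature of its option. By $(\ast)$, one of the two variants in the option is at distance at least $r$ from that set, and hence from all the rigid sets. The block takes this variant as $A_i$. Since the chosen options do not conflict, the chosen variants are also pairwise at distance at least $r$. □

### A.7. Proof of Lemma 7

Fail if $X\notin\mathcal F$. For each $v_0\notin X$ with $X+v_0\in\mathcal F$, start from $S_0=X+v_0$ and add elements $v_1,v_2,\dots$ until the set is maximal in $\mathcal F$. At odd steps add a feasible element of largest $\varphi$-gain, and at even steps one of largest $\psi$-gain. Return any of the resulting sets, or $X$ itself, that meets both required bounds. Fail if there is none.

Let $O$ be a witness. If $O=X$, then $X$ meets the bounds. Otherwise consider the run in which $v_0$ maximizes $\psi_X(\{v\})$ over $v\in O\setminus X$, and regard this choice as step $0$. Let $S_t$ be the set after step $t$, and let $S$ be the final set.

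Starting from $O_0=O$, extendibility gives feasible sets $O_t=(O_{t-1}\setminus Y_t)+v_t\supseteq S_t$, where $Y_t\subseteq O_{t-1}\setminus S_{t-1}$ and $|Y_t|\le\ell$. Since $S$ is maximal, the last $O_t$ equals $S$. So every $o\in O\setminus S$ lies in some $Y_t$, and was available at every step up to and including $t$.

By submodularity, $\varphi_S(\{o\})$ is at most the $\varphi$-gain of the last odd step up to $t$. Likewise, $\psi_S(\{o\})$ is at most the $\psi$-gain of the last even step up to $t$. Each step is charged by at most $2\ell$ elements. Hence
$$\varphi(O)\le\varphi(S)+\sum_{o\in O\setminus S}\varphi_S(\{o\})\le(2\ell+1)\,\varphi(S),$$
and the same holds for $\psi$. □

### A.8. Proof of Proposition 1

We reduce from Exact Cover by 3-Sets. Let $|V|=3s$, and let $\mathcal T$ be the given family of triples. Let $\mathcal D$ consist of all subsets of $V$ of size at most three that are not in $\mathcal T$. This family is down-closed.

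For each $T\in\mathcal D$, create a block whose feasible sets are the subsets of $T$. Create $s$ further blocks, each allowing all sets of size at most three. Let $k_v=1+|\{T\in\mathcal D:v\in T\}|$.

A positive minimum distance means that all blocks take distinct sets. By induction on $|T|$, the block of $T\in\mathcal D$ must take $T$ itself, because every proper subset of $T$ is already taken. The $s$ further blocks must then take members of $\mathcal T$. The multiplicity constraints force these to be disjoint, so they form an exact cover. Conversely, an exact cover together with the sets of $\mathcal D$ is a feasible grouping with distinct blocks. □
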